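\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,url}
\setlist[enumerate,1]{label=(\roman*)}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\Neu}{\mathcal{N}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Min}{\mathcal{M}}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Weak 2-Contraction: Convergence and Poincar\'e--Bendixson Theorems for Systems That Do Not Expand Area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-invariant system is weakly 2-contracting if its flow does not increase the area of surfaces. This class contains the weakly contracting systems, and it allows multistability. We study dissipative $C^1$ systems of this kind on contractible open sets of any dimension. First, we prove that every trajectory converges to an equilibrium, unless some equilibrium has at least two eigenvalues on the imaginary axis and is not asymptotically stable. Oscillations can therefore be excluded by examining the equilibria alone. In this setting, the result contains both the Hartman--Olech theorem, which needs a unique equilibrium, and the convergence theorems of Smith and of Li and Muldowney, which need a strict inequality. The proof does not use the closing lemma. Second, we show that a limit set without equilibria is minimal, stable, and approximated by other minimal sets. For smooth systems and Riemannian areas, it is a periodic orbit or a quasi-periodic torus. Third, when area is measured in an $\ell_p$-norm with $1\le p<\infty$, we remove dissipativity and show that a system on $\real^n$ with a bounded trajectory has an equilibrium. Finally, we treat flow networks with nonlinear production and a class of nonconvex saddle-point dynamics.
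\end{abstract}

\section{Introduction}

\paragraph*{Problem description}
Conservation laws and saturations often prevent a network model from passing a contraction test with a strict inequality. Jafarpour, Cisneros-Velarde, and Bullo~\cite[Theorem~19]{JCB} show that the non-strict test still has global consequences. If the flow does not increase lengths, then a bounded trajectory forces an equilibrium, and an equilibrium with Hurwitz Jacobian attracts every trajectory. However, such a system has no unstable equilibrium, so it cannot describe a bistable switch. We ask what remains of this theory when lengths may grow but areas may not.

In the plane the answer is classical. If the divergence is nonpositive, then a closed orbit encloses a region in which the system is Hamiltonian. An extremum of the Hamiltonian is an equilibrium with both eigenvalues on the imaginary axis. In higher dimensions a closed orbit encloses nothing, and recurrent motion need not be periodic. We show that oscillation nevertheless forces an equilibrium of this type.

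\paragraph*{Literature review}
Area contraction is tested with a matrix measure $\mu$ of the second additive compound $Df^{[2]}$ of the Jacobian~\cite{Mul}. Two kinds of global convergence theorem are known.

The first kind allows a non-strict inequality but only one equilibrium. Hartman and Olech~\cite{HO} assume $\mu_2(Df^{[2]})\le0$ and a condition at infinity. They prove that a unique equilibrium is globally asymptotically stable if it is locally so. Their method is related to Borg's criterion for orbital stability~\cite{Borg}.

The second kind allows many equilibria but needs a strict inequality. Smith~\cite{Smith} proves that $\mu_2(Df^{[2]})<0$ makes the trajectories of a dissipative system on a simply connected domain converge to equilibria. Li and Muldowney~\cite{LM93,LM95,LM96} extend this to general norms and state-dependent weights; see also~\cite{BLR}. These proofs use Pugh's closing lemma to perturb a recurrent orbit into a periodic one. They therefore need a hypothesis that survives $C^1$ perturbations, which a non-strict inequality does not. In control theory the strict condition is called 2-contraction~\cite{WKM}, and it has been applied to reaction networks~\cite{AAS}. It is called weak contraction in~\cite{MS}, whereas we use ``weak'' in the sense of~\cite{JCB}.

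For flows that do not increase a norm, convergence under weighted $\ell_1$- and $\ell_\infty$-norms is studied in~\cite[Theorem~21]{JCB}. Duvall and Sontag~\cite{DS} show that the limit sets are tori when the norm is strictly convex. We know of no general convergence theorem above dimension two that allows both a non-strict area inequality and several isolated equilibria.

\paragraph*{Contribution}
Our main result is Theorem~\ref{thm:main}. It concerns dissipative weakly 2-contracting systems on contractible open sets. Call an equilibrium a \emph{center} if at least two of its eigenvalues, counted with multiplicity, lie on the imaginary axis. If there is no center, or if every center is asymptotically stable, then every trajectory converges to an equilibrium. The equilibria need not be isolated, and the norm that measures area may depend on the state.

The proof has two parts. The first is an invariance principle, obtained by spanning an almost closed orbit with a surface of almost least area. It confines oscillations to the set where area is not strictly contracted. The second part shows that a basin of attraction other than the whole domain must be entered by the unstable manifold of a saddle outside it. After a perturbation, an index count shows that there are too few saddles to leave room for an oscillation.

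Under the same standing assumptions, Theorem~\ref{thm:PB} describes the oscillations that can occur when centers are present. A limit set without equilibria is stable but is never an attractor. For smooth systems and Riemannian areas, it is a periodic orbit or a quasi-periodic torus.

Theorem~\ref{thm:box} removes dissipativity under the test $\mu_p(Df^{[2]})\le0$ with $1\le p<\infty$. It locates a center in every coordinate box that contains a nonconvergent trajectory. In particular, for these norms it extends the alternative of~\cite{JCB}, between an equilibrium and unbounded motion, from lengths to areas.

\paragraph*{Paper organization}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:weak} defines weak 2-contraction and proves the invariance principle. Sections~\ref{sec:conv}, \ref{sec:PB}, and~\ref{sec:box} contain the three theorems above, and Section~\ref{sec:app} gives applications. Two local arguments are placed in the appendices.

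\section{Notation}\label{sec:notation}

Let $n\ge2$. The space $\bigwedge^2\real^n$ of bivectors has the basis $\mathbf{e}_i\wedge\mathbf{e}_j$, $i<j$. We write $|\cdot|$ for Euclidean norms and their induced operator norms. The second compounds of $A\in\real^{n\times n}$ are defined by
\begin{align*}
A^{(2)}(u\wedge v)&=Au\wedge Av,\\
A^{[2]}(u\wedge v)&=Au\wedge v+u\wedge Av.
\end{align*}
We order the eigenvalues of $A$ so that $\Re\lambda_1\ge\Re\lambda_2\ge\cdots$. The eigenvalues of $A^{[2]}$ are $\lambda_i+\lambda_j$, $i<j$. The matrix measure of the $\ell_p$-norm is $\mu_p$. By~\cite{Mul}, $\mu_2(A^{[2]})$ is the sum of the two largest eigenvalues of $(A+A^{\mathsf T})/2$, and
\begin{equation}\label{eq:mu1}
\mu_1(A^{[2]})=\max_{i<j}\Big\{A_{ii}+A_{jj}+\sum_{k\ne i,j}\big(|A_{ki}|+|A_{kj}|\big)\Big\}.
\end{equation}
The singular values $s_1\ge s_2\ge\cdots$ of a linear map satisfy
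\begin{equation}\label{eq:volumes}
s_1\cdots s_k\le(s_1s_2)^{k/2},\qquad k\ge2.
\end{equation}
Thus a bound on the growth of areas also bounds the growth of higher-dimensional volumes. The letter $C$ denotes positive constants that may change from line to line.

We consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\Dom,
\end{equation}
where $\Dom\subseteq\real^n$ is open and $f$ is $C^1$. Except in Sections~\ref{sec:box} and~\ref{sec:app}, the flow $\phi_t$ is assumed to exist in $\Dom$ for all $t\ge0$. The set of equilibria is $\Eq$, and points outside $\Eq$ are \emph{regular}. We put $\Phi_t(x)=(D\phi_t(x))^{(2)}$. This matrix solves $\dot\Phi_t=Df(\phi_t(x))^{[2]}\Phi_t$, and
\begin{equation}\label{eq:key}
\Phi_t(x)\big(f(x)\wedge v\big)=f(\phi_t(x))\wedge D\phi_t(x)v.
\end{equation}

A point $y$ is \emph{nonwandering} if there are $x_j\to y$ and $t_j\to\infty$ with $\phi_{t_j}(x_j)\to y$. Every point of a limit set $\omega(x)$ is nonwandering. A nonempty compact invariant set is \emph{minimal} if each of its forward orbits is dense in it. A \emph{sink} is an asymptotically stable equilibrium. A \emph{saddle} is a hyperbolic equilibrium with exactly one unstable eigenvalue. The two nonconstant orbits in its unstable manifold are its \emph{branches}.

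The system is \emph{dissipative} if it has a global attractor, that is, an asymptotically stable compact invariant set with basin $\Dom$. Equivalently, some compact subset of $\Dom$ absorbs every trajectory. We use two standard facts about an asymptotically stable compact invariant set $K$ with basin $X$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} There is a smooth proper function $V:X\to\real_{\ge0}$ that vanishes exactly on $K$ and satisfies $dV(f)<0$ on $X\setminus K$~\cite{Wilson}. For $c>0$, we call $\{V\le c\}$ a \emph{trapping region}. It is a compact manifold with boundary transverse to $f$, and it is a deformation retract of $X$.
\item\label{F2} If the equilibria in $X$ are isolated, then their indices as zeros of $-f$ add up to the Euler characteristic $\chi(X)$. This is the Poincar\'e--Hopf theorem~\cite{Milnor} on a trapping region. A sink has index $1$ and a saddle has index $-1$.
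\end{enumerate}

\section{Weakly 2-contracting systems}\label{sec:weak}

\subsection{Area metrics and the neutral set}

\begin{definition}[Weakly 2-contracting systems]
An \emph{area metric} is a Borel measurable family of norms $\|\cdot\|_x$ on $\bigwedge^2\real^n$, $x\in\Dom$, that is uniformly equivalent to $|\cdot|$ on each compact subset of $\Dom$. The system~\eqref{eq:sys} is \emph{weakly 2-contracting} if, for some area metric,
\[
\gamma_t(x):=\max_{\|\xi\|_x=1}\|\Phi_t(x)\xi\|_{\phi_t(x)}\le1
\]
for all $t\ge0$ and $x\in\Dom$.
\end{definition}

By~\eqref{eq:key}, such a flow does not increase the state-dependent semi-norm $v\mapsto\|f(x)\wedge v\|_x$. At a regular point, the kernel of this semi-norm is the direction of motion. Weak 2-contraction thus implies a weak, state-dependent form of the semi-contraction studied in~\cite{JCB}.

\begin{proposition}[Tests for weak 2-contraction]\label{prop:tests}
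The following statements hold for the system~\eqref{eq:sys}.
\begin{enumerate}
\item\label{t1} It is weakly 2-contracting if, for some matrix measure $\mu$ and some invertible $C^1$ matrix function $P$,
\[
\mu\big(\dot PP^{-1}+P\,Df^{[2]}P^{-1}\big)\le0\quad\text{on }\Dom,
\]
where $\dot P$ is the derivative of $P$ along $f$.
\item\label{t2} It is weakly 2-contracting if it is weakly contracting, that is, if $\mu(Df)\le0$ on $\Dom$ for some norm.
\item\label{t3} If it is dissipative, then it is weakly 2-contracting if and only if $\sup_{t\ge0,\,x\in Q}|\Phi_t(x)|<\infty$ for every compact $Q\subset\Dom$.
\end{enumerate}
\end{proposition}

\begin{proof}
Regarding part~\ref{t1}, apply Coppel's inequality with $\|\xi\|_x=\|P(x)\xi\|$. Regarding part~\ref{t2}, we have $\|D\phi_t\|\le1$. Hence $\Phi_t$ does not increase the norm $\inf\{\sum_i\|u_i\|\|v_i\|\mid\xi=\sum_iu_i\wedge v_i\}$. Regarding part~\ref{t3}, every compact set lies in a trapping region, which gives necessity. For sufficiency, take $\|\xi\|_x=\sup_{t\ge0}|\Phi_t(x)\xi|$.
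\end{proof}

Fix an area metric in which the system is weakly 2-contracting. A point is \emph{strict} if it has a neighborhood $W$ with $\sup_W\gamma_T<1$ for some $T>0$. The remaining points form the \emph{neutral set} $\Neu$. An equilibrium $e$ is a \emph{center} if $Df(e)$ has at least two eigenvalues on the imaginary axis, counted with algebraic multiplicity.

\begin{lemma}[Properties of the neutral set]\label{lem:neutral}
For a weakly 2-contracting system,
\begin{enumerate}
\item\label{n1} $\Neu$ is closed in $\Dom$ and forward invariant;
\item\label{n2} at each equilibrium $e$ we have $\Re(\lambda_1+\lambda_2)\le0$, with equality if and only if $e\in\Neu$;
\item\label{n3} $e$ is a center if and only if $\Re\lambda_1=\Re\lambda_2=0$. Every center lies in $\Neu$, and every other equilibrium in $\Neu$ is a saddle.
\end{enumerate}
\end{lemma}

\begin{proof}
Strict points form an open set. Since $\gamma_{t+s}(x)\le\gamma_t(\phi_s(x))\gamma_s(x)$, a point $x$ is strict whenever $\phi_s(x)$ is. This proves part~\ref{n1}.

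Regarding part~\ref{n2}, the number $\gamma_t(e)$ is at least the spectral radius $\exp(t\,\Re(\lambda_1+\lambda_2))$ of $\Phi_t(e)$. This gives the inequality, and shows that equality implies $e\in\Neu$. If the inequality is strict, then $|\Phi_t(e)|\to0$. Continuity of $\Phi_T$ and local equivalence of the norms then give $\gamma_T\le1/2$ near $e$ for some $T$. Part~\ref{n3} follows from part~\ref{n2}.
\end{proof}

\subsection{An invariance principle for areas}

\begin{theorem}[Almost closed orbits are neutral]\label{thm:lasalle}
Let the system~\eqref{eq:sys} be weakly 2-contracting on a simply connected set $\Dom$. Suppose that $x_j\to y\in\Dom$, $t_j\to\infty$, and $\phi_{t_j}(x_j)\to y$. Let $\Rec$ be the set of subsequential limits in $\Dom$ of sequences $\phi_{s_j}(x_j)$ with $s_j\in[0,t_j]$. Then $\Rec\subseteq\Eq\cup\Neu$. In particular, every regular nonwandering point lies in $\Neu$.
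\end{theorem}

\begin{proof}
By a \emph{surface} we mean a finite formal sum of $C^1$ maps $u:[0,1]^2\to\Dom$. Its area is the sum of the integrals $\int\|\partial_1u\wedge\partial_2u\|_u$. For an open set $W$, the quantity $\area_W$ is obtained by integrating only over $u^{-1}(W)$. A surface $S$ \emph{spans} a closed curve $c$ if $\int_{\partial S}\beta=\int_c\beta$ for every continuous 1-form $\beta$.

Suppose that $z\in\Rec$ is regular and strict. Pass to a subsequence with $\phi_{s_j}(x_j)\to z$. Choose $T,\kappa>0$ and an open ball $W$ around $z$, with closure in $\Dom$, on which
\[
\gamma_T\le1-\kappa\quad\text{and}\quad f(z)^{\mathsf T}f>0.
\]
Let $\eta=\psi(x)f(z)^{\mathsf T}dx$, where $\psi\ge0$ is smooth, supported in $W$, and positive at $z$. Then $\eta(f)\ge0$ everywhere and $\eta(f)>0$ near $z$.

Let $\sigma_j$ be the straight segment from $\phi_{t_j}(x_j)$ to $x_j$. Its length $\epsilon_j$ tends to zero. Let $c_j$ be the orbit arc from $x_j$ to $\phi_{t_j}(x_j)$, followed by $\sigma_j$. The arc spends a time bounded away from zero near $z$, and $\int_{\sigma_j}\eta\to0$. Therefore
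\begin{equation}\label{eq:lower}
\liminf_{j\to\infty}\int_{c_j}\eta>0.
\end{equation}

Since $\Dom$ is simply connected, some surface spans $c_j$. Let $a_j$ be the infimum of the areas of such surfaces. Choose one, $S_j$, with $\area(S_j)\le a_j+1/j$.

The map $\phi_T$ slides the orbit arc along its own orbit. Hence $c_j$ and $\phi_T(c_j)$ differ by the boundary of the strip $(s,t)\mapsto\phi_t(\sigma_j(s))$, $0\le t\le T$. By~\eqref{eq:key}, this strip has area at most $CT\epsilon_j$, with $C$ independent of $j$. The surface $\phi_T(S_j)$ together with the suitably oriented strip spans $c_j$. Thus
\begin{align*}
a_j&\le\area(\phi_T(S_j))+CT\epsilon_j\\
&\le a_j+1/j-\kappa\area_W(S_j)+CT\epsilon_j.
\end{align*}
It follows that $\area_W(S_j)\to0$, even if $a_j$ is unbounded. Stokes' theorem now gives $\int_{c_j}\eta=\int_{S_j}d\eta\to0$, which contradicts~\eqref{eq:lower}.
\end{proof}

\begin{remark}[Comparison with literature]
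Li and Muldowney~\cite{LM93} use surfaces of least area to exclude invariant closed curves. Here the argument is applied directly to almost closed orbits, and only the area inside $W$ is estimated. If the inequality in Proposition~\ref{prop:tests}\ref{t1} is strict, then $\Neu$ is empty. Theorem~\ref{thm:lasalle} then says that all nonwandering points are equilibria. This is the step for which~\cite{Smith,LM95,LM96} use the closing lemma.
\end{remark}

\section{Convergence to equilibria}\label{sec:conv}

In this section and the next, we assume that
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\Dom$ is contractible, for instance convex;
\item\label{A2} the system~\eqref{eq:sys} is dissipative;
\item\label{A3} the system~\eqref{eq:sys} is weakly 2-contracting.
\end{enumerate}

\begin{theorem}[Weak 2-contraction and convergence]\label{thm:main}
Assume~\ref{A1}--\ref{A3}. Suppose that every center, if there is any, is asymptotically stable. Then
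\begin{enumerate}
\item\label{m1} every nonwandering point is an equilibrium;
\item\label{m2} every trajectory converges to an equilibrium.
\end{enumerate}
Moreover, if $Df(e)^{[2]}$ is Hurwitz at every equilibrium $e$, then there is no center and
\begin{enumerate}[start=3]
\item\label{m3} for each compact $Q\subset\Dom$ there are $C,c>0$ such that $|\Phi_t(x)|\le C\exp(-ct)$ for all $x\in Q$ and $t\ge0$.
\end{enumerate}
\end{theorem}

We first treat a special case, which includes all systems satisfying~\ref{A1}--\ref{A3} whose equilibria are hyperbolic.

\begin{lemma}[The attractor is a tree]\label{lem:tree}
Assume~\ref{A1}--\ref{A3}, and suppose that each equilibrium is hyperbolic or asymptotically stable. Then the global attractor is a finite tree. Its vertices are the equilibria and its edges are the branches of the saddles. Every trajectory converges to an equilibrium.
\end{lemma}

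\begin{proof}
\emph{(Step 1: counting).} The equilibria are isolated and form a compact set, so there are finitely many. By Lemma~\ref{lem:neutral}\ref{n2}, each is a sink or a saddle. By~\ref{F2} and~\ref{A1},
\begin{equation}\label{eq:count}
\#\text{sinks}-\#\text{saddles}=1.
\end{equation}

Make a list that starts with all the sinks. As long as some unlisted saddle has both branches converging to listed equilibria, add it to the list. Let $b$ be the number of saddles that remain unlisted. Let $\Gamma$ be the union of the listed equilibria and the branches of the listed saddles.

The set $\Gamma$ is a finite graph. It is asymptotically stable, and its basin consists of the points that converge to listed equilibria. This follows by induction along the list. Indeed, a trajectory that starts near a newly added saddle either converges to it, or closely follows one of its branches into the basin of the part already constructed.

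Each listed saddle adds one vertex and two edges. Hence~\eqref{eq:count} gives $\chi(\Gamma)=1+b$, and $\Gamma$ has at least $1+b$ components. Each unlisted saddle has at most one branch in the basin of $\Gamma$. Therefore some component $\Gamma_0$, with basin $X$, has the following property:
\begin{equation}\label{eq:nobranch}
\text{no branch of a saddle meets }X\setminus\Gamma_0.
\end{equation}

We will show that $X=\Dom$. Then $\Gamma_0$ is the global attractor, so $b=0$ and $\Gamma=\Gamma_0$. A connected graph with Euler characteristic one is a tree, and the lemma follows.

\emph{(Step 2: a family of orbit arcs).} Suppose that $X\ne\Dom$, and let $B$ be a trapping region of $\Gamma_0$. Since $\Dom$ is connected, $X$ has a boundary point in $\Dom$. Near that point we find a straight segment $\sigma:[0,1]\to\Dom\setminus B$ with $\sigma([0,1))\subset X$ and $\sigma(1)\notin X$.

For $s<1$, the trajectory from $\sigma(s)$ meets $\partial B$ at a unique time $\tau(s)$ and point $z(s)$. By transversality, $\tau$ and $z$ are $C^1$. Also $\tau(s)\to\infty$ as $s\to1$, because $\sigma(1)\notin X$. All these trajectories remain in one compact set $Q\subset\Dom$.

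By~\eqref{eq:key},
\[
f(z(s))\wedge z'(s)=\Phi_{\tau(s)}(\sigma(s))\big(f(\sigma(s))\wedge\sigma'(s)\big).
\]
The right-hand side is bounded by Proposition~\ref{prop:tests}\ref{t3}. The vector $z'$ is tangent to the compact hypersurface $\partial B$, which is transverse to $f$. Hence $z'$ is bounded, and $z(s)$ tends to a point $z_*\in\partial B$ as $s\to1$.

\emph{(Step 3: the limiting orbit is a branch).} Near each equilibrium $e$ there is a smooth function $q_e$ with $dq_e(f)>0$ except at $e$. For a sink this follows from~\ref{F1}. For a saddle one can take an indefinite quadratic form. Use a partition of unity to combine the forms $dq_e$, near the equilibria, with $f^{\mathsf T}dx$ elsewhere. This gives a $C^1$ 1-form $\eta$ with $\eta(f)>0$ off $\Eq$ and $d\eta=0$ near $\Eq$. By compactness,
\begin{equation}\label{eq:deta}
|d\eta|\le C\,\eta(f)\quad\text{on }Q.
\end{equation}

Define
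\[
a(s)=\int_0^{\tau(s)}\eta(f)\big(\phi_t(\sigma(s))\big)\,dt.
\]
For $s_1<1$, apply Stokes' theorem to the map $(s,t)\mapsto\phi_t(\sigma(s))$ on the region $0\le s\le s_1$, $0\le t\le\tau(s)$. The integrals of $\eta$ along $\sigma$ and along $z$ are bounded independently of $s_1$. The area element $|\Phi_t(\sigma)(f(\sigma)\wedge\sigma')|$ is bounded as well. With~\eqref{eq:deta}, we obtain
\[
a(s_1)\le a(0)+C+C\int_0^{s_1}a(s)\,ds.
\]
Gr\"onwall's inequality shows that $a$ is bounded on $[0,1)$.

Now let $s\to1$. Since $\tau(s)\to\infty$, the backward orbit of $z_*$ exists for all times, stays in $Q$, and satisfies
\[
\int_{-\infty}^0\eta(f)(\phi_t(z_*))\,dt\le\sup_sa(s)<\infty.
\]
The integrand is nonnegative and uniformly continuous, so it tends to zero. Thus $\phi_t(z_*)$ converges to an equilibrium as $t\to-\infty$. That equilibrium is unstable, so it is a saddle, and $z_*$ lies on one of its branches. Since $z_*\in\partial B\subset X\setminus\Gamma_0$, this contradicts~\eqref{eq:nobranch}.
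\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(Step 1: a perturbation away from $\Neu$).} The centers are asymptotically stable, hence isolated in $\Eq$. Therefore the set $\Eq_0$ of nonhyperbolic equilibria that are not centers is compact. By Lemma~\ref{lem:neutral}, it is disjoint from $\Neu$, and $Df(e)^{[2]}$ is Hurwitz for each $e\in\Eq_0$.

Choose a compact neighborhood $Q_0\subset\Dom\setminus\Neu$ of $\Eq_0$. Choose $\kappa\ge1$ with $\kappa^{-1}|\xi|\le\|\xi\|_x\le\kappa|\xi|$ for $x\in Q_0$. The exponentials of a compact family of Hurwitz matrices decay uniformly. Hence there are $T>0$ and an open set $W\supseteq\Eq_0$ such that
\begin{equation}\label{eq:slack}
\overline W\cup\phi_T(\overline W)\subset\operatorname{int}Q_0,\qquad|\Phi_T|<\kappa^{-2}\ \text{on }\overline W.
\end{equation}

There is a vector field $g$, arbitrarily $C^1$-close to $f$ and equal to $f$ outside $W$, whose equilibria in $\overline W$ are all hyperbolic. To construct it, take a bump function $\psi$ supported in $W$ and equal to one on an open set $W_0\supseteq\Eq_0$. Replace $f$ by $f-\psi v$, where $v$ is a small regular value of $f$. The equilibria in the compact set $\overline W\setminus W_0$ are still hyperbolic, and those in $W_0$ are nondegenerate. Near each of the finitely many nonhyperbolic ones $e\in W_0$, subtract a small cutoff multiple of $x-e$. We take $g$ so close to $f$ that~\eqref{eq:slack} also holds for the flow of $g$.

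The field $g$ is dissipative, because it agrees with $f$ outside a compact subset of the interior of a trapping region. To check~\ref{A3}, divide a trajectory of $g$ into pieces as follows. When it meets $\overline W$, follow it for a time $T$. Then follow it until it next meets $\overline W$, and repeat. Pieces of length $T$ starting in $\overline W$ do not increase the area metric, by~\eqref{eq:slack}. The other pieces do not increase it because $g=f$ along them. Only a final incomplete piece can increase it, and by a uniformly bounded factor. By Proposition~\ref{prop:tests}\ref{t3}, $g$ is weakly 2-contracting.

Lemma~\ref{lem:tree} therefore applies to $g$. Since $g=f$ near $\Neu$, every trajectory of $f$ that starts in $\Neu$ converges to an equilibrium in $\Neu$.

\emph{(Step 2: part~\ref{m1}).} Suppose that $y$ is regular and nonwandering. Take $x_j$, $t_j$, and $\Rec$ as in Theorem~\ref{thm:lasalle}. The set $\Rec$ is closed and contains the forward orbit of $y$. It is also forward invariant. Indeed, let $\phi_{s_j}(x_j)\to z$ and $t>0$. Either $s_j+t\le t_j$ for infinitely many $j$, or $\phi_r(z)=y$ for some $r\in[0,t]$. In both cases $\phi_t(z)\in\Rec$.

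Let $z$ be a regular point of $\Rec$. By Theorem~\ref{thm:lasalle}, $z\in\Neu$. By Step~1, its trajectory converges to an equilibrium $e\in\Rec\cap\Neu$. Take a small closed ball around $e$ that misses $y$ and $\overline W$. Along a subsequence, the orbit arcs from $x_j$ come arbitrarily close to $e$, and then leave the ball in order to end near $y$. Hence $e$ is unstable. It is therefore not a center, and by Lemma~\ref{lem:neutral}\ref{n3} it is a saddle.

The first exit points accumulate at a point $z'\in\Rec$ on the boundary of the ball, and the backward orbit of $z'$ stays in the ball. Thus $z'$ is a regular point on a branch of $e$. This branch lies in the union of the ball and $\Neu$, so it is also a branch for $g$.

Starting with $z=y$, we can repeat this argument indefinitely. We obtain an infinite directed path along the edges of the finite tree of $g$, where each edge is directed by the flow. No such path exists. This proves part~\ref{m1}.

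\emph{(Step 3: parts~\ref{m2} and~\ref{m3}).} By part~\ref{m1}, each $\omega(x)$ is a compact connected set of equilibria. We finish with the usual center manifold argument; see~\cite{Smith,LM95}. Suppose that $\omega(x)$ is not a single point. Then its points are nonisolated equilibria, so they are not centers, and they satisfy $\lambda_1=0>\Re\lambda_2$. Near such a point, all equilibria lie on a one-dimensional $C^1$ center manifold. Hence $\omega(x)$ contains a $C^1$ arc of equilibria.

Near an interior point $e$ of this arc, write points as $c(u)+w$. Here $c$ parametrizes the arc and $w$ lies in the stable subspace of $J=Df(e)$. Then $f=Jw+o(1)|w|$, where $o(1)$ tends to zero at $e$. It follows that $\dot w=Jw+o(1)|w|$ and $\dot u=O(|w|)$. So a trajectory that comes close enough to $e$ stays near $e$ and converges. This is a contradiction, and part~\ref{m2} follows.

Regarding part~\ref{m3}, the set $\Neu$ now contains no equilibrium. By part~\ref{m2} and Lemma~\ref{lem:neutral}\ref{n1}, it is empty. Since $\gamma_t$ is nonincreasing in $t$, compactness gives $\sup_B\gamma_T<1$ for some $T$, where $B\supseteq Q$ is a trapping region. Iterating this bound gives exponential decay.
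\end{proof}

\begin{example}[Role of the assumptions]
\leavevmode
\begin{enumerate}
\item Let $m\in\{1,3\}$ and $E=x_1^{m+1}/(m+1)+x_2^2/2$. Let $\psi$ be smooth, nondecreasing, and zero exactly on $(-\infty,1]$. The system
\[
\dot x_1=x_2,\qquad\dot x_2=-x_1^m-\psi(E)x_2
\]
is dissipative, has nonpositive divergence, and has periodic orbits. Its only equilibrium has eigenvalues $\pm\mathrm i$ if $m=1$ and $0,0$ if $m=3$. Thus both kinds of center can cause oscillation.
\item On $\mathbb C^2\setminus\{0\}$, the system $\dot z=\mathrm iz-z\log|z|$ is dissipative and does not expand the Riemannian metric $|dz|/|z|$. It has no equilibrium. Thus simple connectivity, which suffices in the strict theory, cannot replace~\ref{A1}.
\item The system $\dot x_1=x_1-x_1^3$, $\dot x_2=-x_2$ satisfies~\ref{A1}--\ref{A3} and has no center. It has three equilibria, and $\lambda_1+\lambda_2=0$ at the origin. No choice of metric brings it under either of the classical theorems.
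\end{enumerate}
\end{example}

\section{Limit sets of nonconvergent trajectories}\label{sec:PB}

We now allow arbitrary centers. The following estimate goes back to Borg~\cite{Borg} and to Hartman and Olech~\cite{HO}. Appendix~\ref{app:tube} proves it in the form that we need.

\begin{lemma}[Orbital stability away from equilibria]\label{lem:tube}
Assume~\ref{A3}, and let $Q\subset\Dom\setminus\Eq$ be compact. There are $\delta,C>0$ with the following property. If the forward orbit of $y$ lies in $Q$, then there is a $C^1$ function $\tau(t,z)$, defined for $t\ge0$ and $|z-y|\le\delta$, with
\[
\tau(t,y)=t,\quad|\tau(0,z)|\le C|z-y|,\quad\tfrac12\le\partial_t\tau\le2,
\]
such that $h_t(z)=\phi_{\tau(t,z)}(z)$ satisfies
\[
h_t(z)-\phi_t(y)\perp f(\phi_t(y)),\quad|h_t(z)-\phi_t(y)|\le C|z-y|.
\]
Moreover, $h_t(z)=h_t(z')$ implies $h_0(z)=h_0(z')$.
\end{lemma}

\begin{lemma}[Every attractor contains an equilibrium]\label{lem:attractor}
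Under~\ref{A1}--\ref{A3}, every nonempty asymptotically stable compact invariant set $K$ contains an equilibrium.
\end{lemma}

\begin{proof}
Otherwise the basin $X$ of $K$ has $\chi(X)=0$ by~\ref{F2}. So, for some $k\ge1$, there are a smooth $k$-cycle $c$ in $X$ and a closed $k$-form $\beta$ on $X$ with $\int_c\beta=1$. Let $B$ be a trapping region of $K$ that contains $c$. Let $\psi$ be smooth, compactly supported in $X$, and equal to one near $B$. By~\ref{A1}, $c=\partial S$ for a smooth $(k+1)$-chain $S$ in $\Dom$. For every $t\ge0$,
\[
1=\int_{\phi_t(c)}\psi\beta=\int_{\phi_t(S)}d\psi\wedge\beta.
\]

The support of $d\psi$ is a compact subset of $X\setminus K$. By~\ref{F1}, the total time that a trajectory spends in it is bounded, uniformly over all trajectories. By~\eqref{eq:volumes} and Proposition~\ref{prop:tests}\ref{t3}, the expansion of $(k+1)$-volume at points of $S$ is bounded uniformly in $t$. Integrate the displayed identity over $t\in[0,T]$ and exchange the order of integration. We get $T\le C$ for all $T$, which is absurd.
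\end{proof}

\begin{theorem}[Poincar\'e--Bendixson theorem for weakly 2-contracting systems]\label{thm:PB}
Assume~\ref{A1}--\ref{A3}, and let $K=\omega(x)$ for some $x\in\Dom$. If $K$ contains no equilibrium, then
\begin{enumerate}
\item\label{p1} $K$ is minimal and Lyapunov stable;
\item\label{p2} every neighborhood of $K$ contains uncountably many other minimal sets;
\item\label{p3} if, near $K$, $f$ is $C^\infty$ and the area metric is induced by a $C^\infty$ Riemannian metric, then $K$ is a periodic orbit or the flow on $K$ is topologically conjugate to a minimal linear flow on a torus.
\end{enumerate}
If instead $K$ contains both an equilibrium and a regular point, then
\begin{enumerate}[start=4]
\item\label{p4} $K$ contains a center or a saddle with $\lambda_1+\Re\lambda_2=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Regarding part~\ref{p1}, stability follows from Lemma~\ref{lem:tube} with $Q=K$. The trajectory of $x$ comes arbitrarily close to any given $y\in K$. By the same lemma, it eventually stays arbitrarily close to the forward orbit of $y$. Hence that orbit is dense in $K$.

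Regarding part~\ref{p2}, stability provides arbitrarily small open, connected, forward invariant neighborhoods $U$ of $K$. We may assume that $\overline U$ is a compact subset of $\Dom\setminus\Eq$. For $z\in U$, the set $\omega(z)$ is minimal by part~\ref{p1}. By Lemma~\ref{lem:tube} with $Q=\overline U$, it depends continuously on $z$ in the Hausdorff distance. If it were constant on $U$, then $K$ would be asymptotically stable, contrary to Lemma~\ref{lem:attractor}. A nonconstant continuous map from a connected set to a metric space takes uncountably many values.

Part~\ref{p3} is proved in Appendix~\ref{app:torus}.

Regarding part~\ref{p4}, a regular point $y\in K$ lies in $\Neu$ by Theorem~\ref{thm:lasalle}. Hence $\omega(y)\subseteq K\cap\Neu$. If $\omega(y)$ contained no equilibrium, it would be stable by part~\ref{p1}. The trajectory of $x$ accumulates on it, so we would have $K=\omega(y)$, a contradiction. Now apply Lemma~\ref{lem:neutral}.
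\end{proof}

\begin{remark}[Comparison with literature]
Tori also appear as limit sets of flows that are nonexpansive in a strictly convex norm~\cite{DS}, and as orbit closures of Riemannian flows~\cite{Carriere}. In the latter case the flow is linear only after a change of time. Part~\ref{p3} needs no change of time, although distances between trajectories are allowed to grow.
\end{remark}

\section{A dichotomy without dissipativity}\label{sec:box}

In this section we assume neither dissipativity nor the existence of all solutions for all times.

\begin{theorem}[Dichotomy for $\ell_p$ area tests]\label{thm:box}
Let $1\le p<\infty$ and let $H=\prod_i[a_i,b_i]$ be a compact box. Suppose that $f$ is $C^1$ and
\begin{equation}\label{eq:lp}
\mu_p\big(Df(x)^{[2]}\big)\le0
\end{equation}
on a neighborhood of $H$. Consider a trajectory that stays in $H$ for all $t\ge0$. Then
\begin{enumerate}
\item\label{b1} it converges to an equilibrium, or $H$ contains a center that is not asymptotically stable;
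\item\label{b2} its limit set satisfies Theorem~\ref{thm:PB}, where part~\ref{p3} applies if $p=2$ and $f$ is $C^\infty$.
\end{enumerate}
In particular, if $f$ is $C^1$ and satisfies~\eqref{eq:lp} on $\real^n$, then either there is an equilibrium or every forward trajectory is unbounded.
\end{theorem}

\begin{proof}
We may enlarge $H$ slightly, so that the closure of the trajectory lies in its interior. For part~\ref{b1}, suppose that all centers in the original box are asymptotically stable. They are isolated equilibria, and the set of centers is closed. So a small enlargement adds no center, and all centers then lie in the interior of $H$. After a translation, $a_i<0<b_i$.

Let $r_i$ be the distance from $x_i$ to $[a_i,b_i]$, and put $\theta(x)=\sum_ir_i^{p+1}$. Choose $\delta>0$ such that~\eqref{eq:lp} holds on the closure of $\Dom=\{x\mid\max_ir_i<\delta\}$. Define the $C^1$ vector field
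\[
g_i(x)=f_i(x)-\theta(x)x_i-M\sign(x_i)r_i^2.
\]
It equals $f$ on $H$. For large $M$, we have $\sign(x_i)g_i(x)\le-1$ whenever $x\in\Dom$ and $r_i\ge\delta/2$. Hence $g$ is dissipative on $\Dom$.

We use the pairing $[\zeta,\xi]=\sum_\alpha\zeta_\alpha\sign(\xi_\alpha)|\xi_\alpha|^{p-1}$, for which $\mu_p(A)=\sup_{\|\xi\|_p=1}[A\xi,\xi]$; see~\cite{DJB}. The matrix $\Pi_i=(\mathbf e_i\mathbf e_i^{\mathsf T})^{[2]}$ keeps the coordinates of a bivector that involve the index $i$ and sets the others to zero. Also $(x\mathbf e_i^{\mathsf T})^{[2]}=(x\mathbf e_i^{\mathsf T})^{[2]}\Pi_i$, and
\[
Dg-Df=-\theta I_n-x\nabla\theta^{\mathsf T}-2M\diag(r_i).
\]
Let $\|\xi\|_p=1$ and $u_i=\|\Pi_i\xi\|_p$. With $C$ independent of $M$,
\[
[(Dg-Df)^{[2]}\xi,\xi]\le\sum_ir_i\big(-2r_i^p+Cr_i^{p-1}u_i-2Mu_i^p\big).
\]
Since $Cr^{p-1}u\le r^p+C^pu^p$, the choice $2M\ge C^p$ gives $\mu_p(Dg^{[2]})\le-\theta$.

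Thus $g$ satisfies~\ref{A1}--\ref{A3}, and it has no center outside $H$. Theorems~\ref{thm:main} and~\ref{thm:PB} applied to $g$ give parts~\ref{b1} and~\ref{b2}. Both alternatives in part~\ref{b1} provide an equilibrium, which proves the last statement.
\end{proof}

\begin{example}[The box statement fails for $p=\infty$]
The system
\[
\dot x_1=x_2,\quad\dot x_2=-x_1,\quad\dot x_3=1-x_1^2-x_2^2-5x_3
\]
satisfies $\mu_\infty(Df^{[2]})\le0$ for $|x_1|,|x_2|\le2$. The unit circle in the plane $x_3=0$ is a periodic orbit. The box $[-1,1]^2\times[-\frac1{10},\frac1{10}]$ contains this orbit, but not the only equilibrium $(0,0,\frac15)$. Theorems~\ref{thm:main} and~\ref{thm:PB} do cover the $\ell_\infty$ test for dissipative systems.
\end{example}

\section{Application to network systems}\label{sec:app}

\subsection{Flow networks with nonlinear production}

We replace the constant input of the affine flow system in~\cite{JCB} by a net production rate that depends on the state of each node.

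\begin{theorem}[Flow networks with production]
Let $L$ be the Laplacian of a strongly connected digraph with weights $a_{ij}\ge0$. Let $q_i:\real\to\real$ be $C^1$ functions such that
\begin{equation}\label{eq:flowcond}
q_i'(s)+q_j'(s')\le a_{ij}+a_{ji}
\end{equation}
for all $i\ne j$ and $s,s'\in\real$. Then every bounded trajectory of
\[
\dot x=-L^{\mathsf T}x+\big(q_1(x_1),\dots,q_n(x_n)\big)^{\mathsf T}
\]
converges to an equilibrium.
\end{theorem}

\begin{proof}
By~\eqref{eq:mu1} and~\eqref{eq:flowcond},
\[
\mu_1(Df^{[2]})=\max_{i<j}\big\{q_i'(x_i)+q_j'(x_j)-a_{ij}-a_{ji}\big\}\le0.
\]
The Jacobian is irreducible and Metzler. The Perron--Frobenius theorem gives $\Re\lambda_1>\Re\lambda_2$, so there is no center. Apply Theorem~\ref{thm:box}.
\end{proof}

For example, let $q_1(s)=s-s^3$, and let $q_j=0$ and $a_{1j}+a_{j1}\ge1$ for $j\ge2$. There are three equilibria and the origin is unstable, so the system is not weakly contracting in any norm. If two of the nodes $j\ge2$ are not adjacent, then $\mu_1(Df^{[2]})$ is identically zero, so the strict $\ell_1$ test fails everywhere. The general theory of cooperative systems~\cite{Hirsch} gives convergence of almost every bounded trajectory, whereas here all of them converge.

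\subsection{Saddle-point dynamics with one nonconvex direction}

For a $C^2$ function $\mathcal L:\real^k\times\real^m\to\real$, consider
\begin{equation}\label{eq:pd}
\dot x=-\nabla_x\mathcal L(x,\nu),\qquad\dot\nu=\nabla_\nu\mathcal L(x,\nu).
\end{equation}
Its Jacobian is $S-G$, where
\[
G=\begin{bmatrix}\nabla^2_{xx}\mathcal L&0\\0&-\nabla^2_{\nu\nu}\mathcal L\end{bmatrix},\quad
S=\begin{bmatrix}0&-\nabla^2_{x\nu}\mathcal L\\\nabla^2_{\nu x}\mathcal L&0\end{bmatrix}.
\]
The convex-concave case is $G\succeq0$. The next result allows $G$ to have one negative eigenvalue.

\begin{theorem}[Nonconvex saddle-point dynamics]
Suppose that the two smallest eigenvalues of $G$ have a nonnegative sum at every point. Suppose also that, at each equilibrium, $G$ and $S$ have no common invariant plane on which $G$ has trace zero. Then every bounded trajectory of~\eqref{eq:pd} converges to a critical point of $\mathcal L$.
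\end{theorem}

\begin{proof}
Since $S$ is skew-symmetric, \eqref{eq:lp} holds with $p=2$. At a center, $S-G$ has an invariant plane on which its trace is zero. The compression of $G$ to this plane then has trace zero, which is the least possible value over all planes. A plane that minimizes this trace is invariant under $G$, and hence also under $S$. This is excluded, so there is no center. Apply Theorem~\ref{thm:box}.
\end{proof}

\section{Conclusion}

For a dissipative system on a contractible domain, a non-strict area inequality and local information at the equilibria suffice for global convergence. Limit sets without equilibria never attract a neighborhood, and in the smooth Riemannian case they are periodic or quasi-periodic. We have not determined the finer structure of the limit sets in Theorem~\ref{thm:PB}\ref{p4}. We also leave open whether a bounded trajectory forces an equilibrium, without dissipativity, under the $\ell_\infty$ test or under an arbitrary constant area norm.

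\appendices

\section{Proof of Lemma~\ref{lem:tube}}\label{app:tube}

Choose $\delta_0>0$ so that the closed $\delta_0$-neighborhood of $Q$ lies in $\Dom$ and the following hold whenever $p\in Q$ and $|q-p|\le\delta_0$. First, $f(q)^{\mathsf T}f(p)\ge|f(p)|^2/2$. Second,
\[
\rho(p,q):=\frac{|f(p)|^2-(q-p)^{\mathsf T}Df(p)f(p)}{f(q)^{\mathsf T}f(p)}\in[\tfrac12,2].
\]
The first condition gives $|u|\le C|f(q)\wedge u|$ for all $u\perp f(p)$.

For $z$ near $y$, let $\tau(0,z)$ be the small time at which the orbit of $z$ meets the hyperplane $y+f(y)^\perp$. Continue it by the equation $\partial_t\tau=\rho(\phi_t(y),\phi_\tau(z))$. Differentiation shows that this equation preserves the orthogonality relation in the lemma.

Suppose that, up to time $t$, all points $h_s(z)$ with $|z-y|\le\delta$ have stayed within $\delta_0$ of $\phi_s(y)$. Then $Dh_t(z)v\perp f(\phi_t(y))$, and~\eqref{eq:key} gives
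\[
f(h_t(z))\wedge Dh_t(z)v=\Phi_{\tau(t,z)}(z)\big(f(z)\wedge v\big).
\]
Both $z$ and $h_t(z)$ lie in a fixed compact set. So the right-hand side has norm at most $C|v|$, by~\ref{A3} if $\tau\ge0$ and by continuity for the small negative values of $\tau$. Hence $|Dh_t|\le C$ on the ball, and $|h_t(z)-\phi_t(y)|\le C|z-y|$.

The constant does not depend on $t$, $y$, or small $\delta$. If $C\delta<\delta_0$, the construction therefore continues for all $t\ge0$. Finally, $h_t(z)$ solves $\dot q=\rho(\phi_t(y),q)f(q)$. Uniqueness of solutions of this equation gives the last assertion. \hfill$\square$

\section{Proof of Theorem~\ref{thm:PB}\ref{p3}}\label{app:torus}

Take $U$ as in the proof of part~\ref{p2}, so small that the smoothness assumptions hold near $\overline U$. Let $\Min=\{z\in U\mid z\in\omega(z)\}$. This set is closed in $U$, because $\omega(z)$ depends continuously on $z$. It is the union of the minimal sets that meet $U$, so it is invariant in both directions of time.

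\emph{(Step 1: return maps).} Fix $y\in K$ and a small open disc $\Sigma\subset U$ through $y$ that is a transverse section of a flow box. The formula $|v|_\Sigma=\|f(z)\wedge v\|_z$ defines a smooth Riemannian metric on $\Sigma$. Write $d$ for its distance and $B(z,\rho)$ for its open balls. Choose $r>0$ so small that closed balls of radius at most $2r$, centered in $B(y,2r)$, are compact and strongly convex.

Suppose that $z$ and $\phi_t(z)$ both lie in $B(y,2r)$, with $t\ge1$. Apply Lemma~\ref{lem:tube} with $Q=\overline U$ and base point $z$. Compose $h_t$ with the projection of the flow box onto $\Sigma$. If $r$ is small enough, independently of $z$ and $t$, we obtain an embedding
\[
P:B(z,2r)\to\Sigma,\qquad P(z)=\phi_t(z).
\]
It moves each point forward along its orbit, by a time that depends continuously on the point and is at least $t/3$. We call $P$ a \emph{return map based at $z$}. By~\eqref{eq:key} and~\ref{A3}, it is 1-Lipschitz.

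\emph{(Step 2: return maps preserve distances in $\Min$).} Choose countably many minimal sets whose union is dense in $\Min$. Take a convex combination, with positive weights, of invariant probability measures on them. In the flow box, this measure is the product of $dt$ and a finite measure $\pi$ on $\Sigma$ with support $\Min\cap\Sigma$. Return maps preserve $\pi$.

The function
\[
m(z)=\int_\Sigma\max\{2r-d(z,z'),0\}\,d\pi(z')
\]
is continuous. For a return map based at $z$,
\[
m(Pz)\ge\int_{B(z,2r)}\big(2r-d(Pz,Pz')\big)\,d\pi(z')\ge m(z).
\]
If $z\in\Min$, then $z$ is a limit of later returns of $Pz$, and so $m(z)\ge m(Pz)$. Both inequalities are then equalities. Hence $d(Pz,Pz')=d(z,z')$ for all $z'\in\Min\cap B(z,2r)$.

\emph{(Step 3: the section of $\Min$ is convex).} Let $B_0$ be the closed ball of radius $r/2$ around $y$, and let $Z=\Min\cap B_0$. Choose $t_j\to\infty$ with $y_j=\phi_{t_j}(y)\in\Sigma$ and $y_j\to y$. Let $P_j$ be the corresponding return maps based at $y$.

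For large $j$ and any $z\in Z$, the map $P_j$ agrees on $B_0$ with a return map based at $z$. This is because two continuous transverse hitting times that agree at one point of a connected set agree everywhere on it. By Step~2, $P_j$ preserves distances on $Z$.

A subsequence of the $P_j$ converges uniformly to a 1-Lipschitz map $R:B_0\to B_0$. Since $R(w)\in\omega(w)$, the image of $R$ lies in $Z$. The restriction $R|_Z$ is an isometry of a compact space into itself, so it is onto. Thus $(R|_Z)^{-1}\circ R$ is a 1-Lipschitz retraction of $B_0$ onto $Z$. Shortest paths in $B_0$ are unique, so $Z$ is convex.

By~\cite[Section~1]{CG}, a closed connected convex set is a topological manifold with boundary whose interior is smooth, totally geodesic, and dense in it. A segment from an interior point to any point of the set stays in the interior, except possibly at its end. Let $Z^\circ$ be the interior of $Z$ in this sense, and let $k$ be its dimension. If $k\ge1$, strong convexity places $Z^\circ$ in the interior of $B_0$. Hence $Z^\circ$ is open in $\Min\cap\Sigma$.

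\emph{(Step 4: the case $k\le1$).} Suppose that $K$ is not a periodic orbit. Then we may take the $y_j$ to be distinct and different from $y$, so $k=1$. Identify $Z$ isometrically with an interval $I$ in which $y$ corresponds to $0$. For large $j$, the map $P_j$ sends $I\cap[-r/4,r/4]$ isometrically into $I$. It therefore has the form $s\mapsto y_j\pm s$ there.

Pass to a subsequence on which the sign is constant. Then $P_j$ or $P_j\circ P_{j+1}$ acts on $I\cap[-r/8,r/8]$ as a translation by some $\epsilon_j\ne0$, with $\epsilon_j\to0$. These maps send points of $K$ to points of $K$. Iterating them from $0$ and letting $j\to\infty$, we find that $K$ contains a nondegenerate subinterval of $I$.

Thus $K$ has nonempty interior in $\Min$. By minimality, it is open in $\Min$. This contradicts Theorem~\ref{thm:PB}\ref{p2}. So $K$ is a periodic orbit.

\emph{(Step 5: the case $k\ge2$).} The set $Y=\bigcup_{t\in\real}\phi_t(Z^\circ)$ is open in $\Min$. It is a connected smooth submanifold of dimension $k+1$. In this step, lengths and volumes refer to the given Riemannian metric.

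Let $z\in Z^\circ$ and $v\in T_zZ^\circ$. The norm of $f(\phi_t(z))\wedge D\phi_t(z)v$ is nonincreasing in $t$. By Step~3, it equals its initial value at arbitrarily large times, so it is constant.

Let $v_1,\dots,v_k$ be a basis of $T_zZ^\circ$ that is orthonormal for $|\cdot|_\Sigma$. By polarization, the components of the vectors $D\phi_t(z)v_i$ normal to $f$ are mutually orthogonal and have length $1/\|f(\phi_t(z))\|$. The volume spanned by $f$ and these vectors is therefore $\|f(\phi_t(z))\|^{1-k}$. It is nonincreasing by~\eqref{eq:volumes}. Since $z\in\omega(z)$, it is constant.

The singular values of $D\phi_t(z)$ on $T_zY$ thus satisfy
\[
s_1\cdots s_{k+1}=1,\qquad s_1s_2\le1.
\]
Since $k+1\ge3$, they all equal one. So the Lie derivative of the metric of $Y$ along $f$ vanishes on the forward orbits of points of $Z^\circ$. These are dense in $Y$, and hence the flow acts on $Y$ by isometries.

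The isometry group of a connected Riemannian manifold is a Lie group that acts properly~\cite{Kob}. The closure $\mathbb T$ of a one-parameter subgroup of a Lie group is either a torus or a closed copy of $\real$. For the subgroup $\{\phi_t\}$, properness and recurrence exclude the second case. So $\mathbb T$ is a torus.

Finally, let $z_j\in Z^\circ$ tend to $y$ along a geodesic segment of $\Sigma$. This sequence is Cauchy for the intrinsic distance of $Y$. Therefore the maps $\vartheta\mapsto\vartheta(z_j)$ converge uniformly on $\mathbb T$ to a continuous map $u$, with
\[
u(\mathrm{id})=y,\qquad u(\phi_t\circ\vartheta)=\phi_t(u(\vartheta)).
\]
Its image is $K$. Since $\{\phi_t\}$ is dense in $\mathbb T$, the relation $u(\vartheta)=u(\vartheta')$ is invariant under all translations of $\mathbb T$. Its classes are therefore the cosets of a closed subgroup. The quotient of $\mathbb T$ by this subgroup is a torus, and $u$ conjugates its linear flow to the flow on $K$. \hfill$\square$

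\begin{thebibliography}{99}

\bibitem{AAS} D.~Angeli, M.~A. Al-Radhawi, and E.~D. Sontag. A robust Lyapunov criterion for nonoscillatory behaviors in biological interaction networks. \emph{IEEE Transactions on Automatic Control}, 67(7):3305--3320, 2022.

\bibitem{BLR} V.~A. Boichenko, G.~A. Leonov, and V.~Reitmann. \emph{Dimension Theory for Ordinary Differential Equations}. Teubner, 2005.

\bibitem{Borg} G.~Borg. A condition for the existence of orbitally stable solutions of dynamical systems. \emph{Kungliga Tekniska H\"ogskolans Handlingar}, 153, 1960.

\bibitem{Carriere} Y.~Carri\`ere. Flots riemanniens. \emph{Ast\'erisque}, 116:31--52, 1984.

\bibitem{CG} J.~Cheeger and D.~Gromoll. On the structure of complete manifolds of nonnegative curvature. \emph{Annals of Mathematics}, 96(3):413--443, 1972.

\bibitem{DJB} A.~Davydov, S.~Jafarpour, and F.~Bullo. Non-Euclidean contraction theory for robust nonlinear stability. \emph{IEEE Transactions on Automatic Control}, 67(12):6667--6681, 2022.

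\bibitem{DS} A.~Duvall and E.~D. Sontag. A remark on omega limit sets for non-expansive dynamics. arXiv:2404.02352, 2024.

\bibitem{HO} P.~Hartman and C.~Olech. On global asymptotic stability of solutions of differential equations. \emph{Transactions of the American Mathematical Society}, 104:154--178, 1962.

\bibitem{Hirsch} M.~W. Hirsch. Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere. \emph{SIAM Journal on Mathematical Analysis}, 16(3):423--439, 1985.

\bibitem{JCB} S.~Jafarpour, P.~Cisneros-Velarde, and F.~Bullo. Weak and semi-contraction for network systems and diffusively-coupled oscillators. arXiv:2005.09774, 2020.

\bibitem{Kob} S.~Kobayashi. \emph{Transformation Groups in Differential Geometry}. Springer, 1972.

\bibitem{LM93} Y.~Li and J.~S. Muldowney. On Bendixson's criterion. \emph{Journal of Differential Equations}, 106(1):27--39, 1993.

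\bibitem{LM95} M.~Y. Li and J.~S. Muldowney. On R.~A. Smith's autonomous convergence theorem. \emph{Rocky Mountain Journal of Mathematics}, 25(1):365--379, 1995.

\bibitem{LM96} M.~Y. Li and J.~S. Muldowney. A geometric approach to global-stability problems. \emph{SIAM Journal on Mathematical Analysis}, 27(4):1070--1083, 1996.

\bibitem{MS} I.~R. Manchester and J.-J.~E. Slotine. Combination properties of weakly contracting systems. arXiv:1408.5174, 2014.

\bibitem{Milnor} J.~W. Milnor. \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.

\bibitem{Mul} J.~S. Muldowney. Compound matrices and ordinary differential equations. \emph{Rocky Mountain Journal of Mathematics}, 20(4):857--872, 1990.

\bibitem{Smith} R.~A. Smith. Some applications of Hausdorff dimension inequalities for ordinary differential equations. \emph{Proceedings of the Royal Society of Edinburgh, Section A}, 104:235--259, 1986.

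\bibitem{Wilson} F.~W. Wilson. Smoothing derivatives of functions and applications. \emph{Transactions of the American Mathematical Society}, 139:413--428, 1969.

\bibitem{WKM} C.~Wu, I.~Kanevskiy, and M.~Margaliot. $k$-contraction: Theory and applications. \emph{Automatica}, 136:110048, 2022.

\end{thebibliography}

\end{document}
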